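# A derivative-free method with the optimal convergence exponent for monotone equations evaluated with a fixed relative error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse signal recovery leads to nonlinear equations with a monotone, Lipschitz continuous operator. Derivative-free projection methods for these equations are normally analyzed with exact function values. We allow every value to carry an adversarial relative error of size up to $\delta<1$. For solvable, unconstrained, monotone Lipschitz equations, we give a method that uses one evaluation per iteration. Its best residual after $N$ iterations is $O(N^{-\alpha})$ for any prescribed positive $\alpha<\alpha_\delta:=\frac2\pi\arccos\delta$, with constants independent of the dimension. Tuning $\alpha$ gives $O(N^{-\alpha_\delta}\log^2N)$, and in high dimension no deterministic method can beat the order $N^{-\alpha_\delta}$. Under a local error bound, a restarted version converges R-linearly for every $\delta<1$. This applies to the normalized $\ell_1$-regularization problem.

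*2020 Mathematics Subject Classification.* 65H10, 47H05, 90C60, 94A12.

*Key words and phrases.* Compressed sensing, monotone equations, derivative-free method, relative error, global convergence, lower complexity bound.

## 1. Introduction

In compressed sensing one observes $y=Ts+e$, where $T\in\mathbb R^{m\times \ell}$ has fewer rows than columns, $s$ is sparse and $e$ is noise. A standard estimate of $s$ is a solution of

$$\min_s\ \tfrac12\|Ts-y\|^2+\tau\|s\|_1,\qquad \tau>0.\tag{1.1}$$

Following Figueiredo, Nowak and Wright [6], write $s=s_+-s_-$ and $z=(s_+,s_-)\in\mathbb R^n$, where $n=2\ell$. Then (1.1) becomes

$$\min_{z\ge0}\ \tfrac12\langle z,Gz\rangle+\langle h,z\rangle,\qquad G=[T,-T]^\top[T,-T],\quad h=\tau\mathbf 1-[T,-T]^\top y .\tag{1.2}$$

Xiao, Wang and Hu [24] solved (1.2) through the equivalent equation

$$F(z):=\min\{z,\,Gz+h\}=0 .\tag{1.3}$$

After a scaling of the data, $F$ is monotone and Lipschitz continuous (Section 4.2).

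Many derivative-free methods for monotone equations combine a conjugate gradient direction with the projection step of Solodov and Svaiter [19]. Ibrahim, Kumam, Abubakar and Abubakar [11] proposed a three-term method of this kind, called DSTT. Their main result [11, Theorem 3.2] is that $\liminf_k\|F(z^k)\|=0$ when $F$ is monotone, Lipschitz continuous and has a zero in the feasible set. A general convergence framework is given in [7], and Lipschitz continuity is dispensed with in [9, 20]. Anchoring, which originates with Halpern [8], gives the residual rate $O(1/N)$, and this rate is optimal [4, 25]. All these results use exact values of $F$.

When the residual is rounded, quantized or compressed, a method receives only a vector $\widetilde F(z)$ with

$$\|\widetilde F(z)-F(z)\|\le\delta\|F(z)\| .\tag{1.4}$$

For gradients of smooth strongly convex functions, gradient descent with a suitable step tolerates every $\delta<1$ (see [3]). General monotone operators are more delicate, because a small relative error turns a rotation into an outward spiral. The closest earlier work known to us is that of Vasin et al. [22]. They prove linear convergence of descent–ascent and extragradient methods under (1.4) for strongly monotone problems, at error levels that tend to zero as the condition number grows. We know of no earlier dimension-free rate for merely monotone equations with a fixed $\delta>0$.

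We determine the best possible exponent for every $\delta\in[0,1)$. It is

$$\alpha_\delta:=\frac2\pi\arccos\delta\in(0,1].$$

For solvable, unconstrained, monotone Lipschitz equations we prove the following.

- The conclusion $\liminf_k\|F(z^k)\|=0$ of [11] can be achieved under (1.4) for every $\delta<1$, with a dimension-free best-iterate rate $O(N^{-\alpha})$ for any $\alpha<\alpha_\delta$ (Theorem 3.1). DSTT itself can fail for every $\delta>0$ (Example 2.1).
- A tuned method attains $O(N^{-\alpha_\delta}\log^2N)$ (Corollary 3.1). In high dimension, no deterministic method improves on the order $N^{-\alpha_\delta}$ (Theorem 4.1).
- Under a local error bound, in particular under strong monotonicity, restarting gives linear convergence for every $\delta<1$, whatever the condition number (Corollary 3.2).

Remarks 3.2 and 4.1 treat convex constraints. For $\delta=0$ our bound exceeds that of [25] by a factor $\log^2N$, so the advance concerns $\delta>0$.

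The method is an anchored iteration in which the first difference is replaced by a fractional one. Several ingredients are classical. The coefficients come from discrete fractional calculus [13]. Monotone evolutions with memory were studied in [2], and the stability sector of linear fractional systems is due to Matignon [14]. Summing monotonicity inequalities against a diagonally dominant matrix is the multiplier technique of [23, 26], which was brought to optimization in [12]. The step that is new here is to take as multiplier the positive polar factor of the fractional difference matrix.

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 contains the lower bound and the application to (1.1). We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle_{\rm F}$, and $P_\Omega$ is the projection onto a closed convex set $\Omega$.

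## 2. Preliminaries and Algorithm

We first recall the projection methods. Without constraints, and with $\widetilde F$ in place of $F$, they take the form

$$z^{k+1}=z^k-t_k\widetilde F(u^k),\qquad t_k\ge0,\qquad \|u^k-z^k\|\le C\|\widetilde F(z^k)\|,\tag{2.1}$$

where $u^k$ is found by a line search. For DSTT, the estimate of the direction in the proof of [11, Theorem 3.2] uses only Lipschitz continuity. It gives a constant $C$ depending only on the parameters of the method and on an upper bound for the Lipschitz constant of $\widetilde F$.

**Example 2.1.** Let $0<\delta<1$ and $0<\omega\le\min\{1,\delta/(8C)\}$, and let $J$ be the rotation of $\mathbb R^2$ by a right angle. The operator $F=\omega J$ is monotone, and $\widetilde F=\omega(J-\delta I)$ satisfies (1.4) and has norm at most $2\omega\le2$. By (2.1), $\|u^k-z^k\|\le\frac\delta4\|z^k\|$, and hence $\|u^k-z^k\|\le\frac\delta3\|u^k\|$. Therefore

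$$\langle\widetilde F(u^k),z^k\rangle\le-\omega\delta\|u^k\|^2+2\omega\|u^k\|\,\|z^k-u^k\|\le0 .$$

It follows that $\|z^{k+1}\|\ge\|z^k\|$, so $\|F(z^k)\|\ge\omega\|z^0\|$ for all $k$.

Our direction uses all past values instead of three terms. For $\alpha\in(0,1)$ and $|\zeta|<1$, write

$$(1-\zeta)^{\alpha}=1-\sum_{j\ge1}b_j\zeta^j,\qquad (1-\zeta)^{-\alpha}=\sum_{j\ge0}c_j\zeta^j,\qquad w_k:=\sum_{j=0}^{k-1}c_j\quad(k\ge1).\tag{2.2}$$

We have $b_1=\alpha$ and $b_{j+1}=b_j(j-\alpha)/(j+1)$. Thus the $b_j$ are positive and decreasing, and their sum is $1$. The $c_j$ are positive, with $c_0=1$.

The $w_k$ are the coefficients of $(1-\zeta)^{-1-\alpha}$, so $w_1=1$ and $w_{k+1}=(1+\alpha/k)w_k$. Since $1+\alpha/k\ge(1+1/k)^\alpha$, we obtain

$$c_j=\frac{\alpha w_j}{j},\qquad \frac{w_k}{w_j}\ge\Big(\frac kj\Big)^\alpha,\qquad w_k\ge k^\alpha\qquad(1\le j\le k).\tag{2.3}$$

**Algorithm 2.1.**

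**Initialization.** Choose $z^0\in\mathbb R^n$, $\alpha\in(0,1)$, $\eta>0$ and $Tol\ge0$. Set $k=0$.

**Step 0.** Obtain $g^k=\widetilde F(z^k)$. If $\|g^k\|\le Tol$, stop.

**Step 1.** Compute the direction

$$d^k=-\frac1{w_{k+1}}\sum_{j=0}^{k}c_{k-j}\,w_{j+1}\,g^j.\tag{2.4}$$

**Step 2.** Set $z^{k+1}=z^0+\eta d^k$.

**Step 3.** Set $k:=k+1$ and return to Step 0.

In the limiting case $\alpha=1$ this is the anchored step $z^{k+1}=\frac{1}{k+1}z^0+\frac{k}{k+1}z^k-\eta g^k$. For $\alpha<1$, iteration $k$ stores $k+1$ vectors and takes $O((k+1)n)$ arithmetic operations.

In the analysis we ignore the stopping test. We denote by $\hat z^N$ a point among $z^0,\dots,z^N$ at which $\|g^k\|$ is smallest.

## 3. Convergence Analysis

We work under the following conditions on $F:\mathbb R^n\to\mathbb R^n$.

1. The set $Sol=F^{-1}(0)$ is nonempty.
2. There is $L>0$ such that $\|F(z)-F(u)\|\le L\|z-u\|$ for all $z,u$.
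3. $\langle F(z)-F(u),z-u\rangle\ge0$ for all $z,u$.
4. Every evaluation satisfies (1.4) with a fixed $\delta\in[0,1)$. The errors are otherwise arbitrary and may depend on the whole history.

The parameters are chosen so that

$$0<\alpha<\alpha_\delta,\qquad \gamma:=\cos\frac{\pi\alpha}2-\delta,\qquad 0<\eta\le\frac{\gamma}{60L}.\tag{3.1}$$

Then $0<\gamma\le1-\delta$. Let $z^*$ be a zero nearest to $z^0$, and put $R=\|z^0-z^*\|$.

Fix $N\ge1$. Let $S$ be the $N\times N$ matrix with ones just below the diagonal and zeros elsewhere. Since $S$ is nilpotent, the series (2.2) define

$$B:=(I-S)^\alpha=I-\sum_{j\ge1}b_jS^j,\qquad B^{-1}=\sum_{j\ge0}c_jS^j .$$

With $w=(w_1,\dots,w_N)^\top$ we have $B^{-1}\mathbf 1=w$. Write the polar decomposition of $B$ as

$$B=U\Pi,\qquad \Pi=(B^\top B)^{1/2},\qquad U^\top U=I .$$

**Lemma 3.1.** *The off-diagonal entries of $\Pi$ are nonpositive, $\Pi w\ge0$ entrywise, and $\|\Pi w\|=\sqrt N$.*

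*Proof.* Put $H=B^\top B$. For $k<l$ and $i=l-k$,

$$H_{kl}=-b_i+\sum_{j=1}^{N-l}b_jb_{j+i}\le-b_i+b_i\sum_{j\ge1}b_j=0 .$$

Moreover $Hw=B^\top\mathbf 1$, whose $k$th entry is $1-\sum_{j=1}^{N-k}b_j>0$.

Hence the symmetric matrix $P=I-H/\|H\|$ has nonnegative entries and spectrum in $[0,1)$, and $Pw\le w$. By induction, $P^jw\le w$ for all $j$. Let $b'_j$ be the numbers $b_j$ for the exponent $1/2$. Then

$$\Pi=\|H\|^{1/2}(I-P)^{1/2}=\|H\|^{1/2}\Big(I-\sum_{j\ge1}b_j'P^j\Big).$$

The $b'_j$ are positive with sum $1$, which proves the first two claims. Finally, $\|\Pi w\|=\|Bw\|=\|\mathbf 1\|=\sqrt N$. ∎

The eigenvector argument in the next lemma is classical (compare [10]).

**Lemma 3.2.** *For all $x\in\mathbb R^N$, $\langle x,Ux\rangle\ge\cos(\pi\alpha/2)\|x\|^2$.*

*Proof.* For $v\in\mathbb C^N$, Parseval's identity gives

$$v^*Bv=\frac1{2\pi}\int_0^{2\pi}(1-e^{it})^\alpha\Big|\sum_{k=1}^Nv_ke^{ikt}\Big|^2dt .$$

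Since $\operatorname{Re}(1-e^{it})\ge0$, the integrand lies in the closed convex sector $|\arg\lambda|\le\pi\alpha/2$. So $v^*Bv$ lies in this sector too.

Suppose $Uv=e^{i\vartheta}v$ with $v\neq0$ and $|\vartheta|\le\pi$. Then $v^*Bv=e^{i\vartheta}\,v^*\Pi v$ and $v^*\Pi v>0$, so $|\vartheta|\le\pi\alpha/2$. As $U$ is normal, the eigenvalues of $(U+U^\top)/2$ are the numbers $\cos\vartheta$, and the claim follows. ∎

Define four $N\times n$ matrices by their $k$th rows, $1\le k\le N$:

$$\mathbf F_k=w_kF(z^k),\qquad \widetilde{\mathbf F}_k=w_kg^{k-1},\qquad \mathbf X_k=w_k(z^k-z^*),\qquad \mathbf Z_k=w_k(z^k-z^0).$$

Steps 1 and 2 of the algorithm, together with these definitions, give

$$\mathbf Z=-\eta B^{-1}\widetilde{\mathbf F},\qquad \mathbf X=\mathbf Z+w\,(z^0-z^*)^\top .\tag{3.2}$$

**Lemma 3.3.** *Under conditions 1 and 3, $\langle\mathbf F,\Pi\mathbf X\rangle_{\rm F}\ge0$.*

*Proof.* Write $z^l-z^*=(z^k-z^*)-(z^k-z^l)$ in the $(k,l)$ term and use the symmetry of $\Pi$. This gives

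$$\langle\mathbf F,\Pi\mathbf X\rangle_{\rm F}=\sum_kw_k(\Pi w)_k\langle F(z^k),z^k-z^*\rangle-\sum_{k<l}\Pi_{kl}w_kw_l\langle F(z^k)-F(z^l),z^k-z^l\rangle .$$

All the inner products on the right are nonnegative, because $F$ is monotone and $F(z^*)=0$. The claim now follows from Lemma 3.1. ∎

**Lemma 3.4.** *Under conditions 2 and 4 and (3.1),*

$$\|\widetilde{\mathbf F}-\mathbf F\|_{\rm F}\le\Big(\delta+\frac\gamma2\Big)\|\mathbf F\|_{\rm F}.$$

*In particular, $\|\widetilde{\mathbf F}\|_{\rm F}\le2\|\mathbf F\|_{\rm F}$.*

*Proof.* Let $\mathbf V=(I-S)\mathbf Z=-\eta(I-S)^{1-\alpha}\widetilde{\mathbf F}$. The absolute values of the coefficients of $(1-\zeta)^{1-\alpha}$ sum to $2$, so $\|\mathbf V\|_{\rm F}\le2\eta\|\widetilde{\mathbf F}\|_{\rm F}$.

We have $w_1(z^1-z^0)=\mathbf V_1$, and for $k\ge2$,

$$w_k(z^k-z^{k-1})=\mathbf Z_k-\frac{w_k}{w_{k-1}}\mathbf Z_{k-1}=\mathbf V_k-\frac{\alpha}{k-1}\sum_{j=1}^{k-1}\mathbf V_j .$$

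Hardy's inequality $\sum_k\big(\frac1k\sum_{j\le k}a_j\big)^2\le4\sum_ka_k^2$, applied to $a_j=\|\mathbf V_j\|$, yields

$$\Big(\sum_{k=1}^Nw_k^2\|z^k-z^{k-1}\|^2\Big)^{1/2}\le3\|\mathbf V\|_{\rm F}\le6\eta\|\widetilde{\mathbf F}\|_{\rm F}.\tag{3.3}$$

By conditions 2 and 4,

$$\|g^{k-1}-F(z^k)\|\le\delta\|F(z^{k-1})\|+L\|z^k-z^{k-1}\|\le\delta\|F(z^k)\|+2L\|z^k-z^{k-1}\| .$$

Put $E=\|\widetilde{\mathbf F}-\mathbf F\|_{\rm F}$ and $\beta=12\eta L$, so that $\beta\le\gamma/5\le1/5$. Multiplying the last estimate by $w_k$ and using (3.3), we get

$$E\le\delta\|\mathbf F\|_{\rm F}+\beta\|\widetilde{\mathbf F}\|_{\rm F}\le(\delta+\beta)\|\mathbf F\|_{\rm F}+\beta E .$$

It remains to note that

$$\frac{\delta+\beta}{1-\beta}=\delta+\frac{\beta(1+\delta)}{1-\beta}\le\delta+\frac\gamma2\le1 .\qquad∎$$

We can now prove the main result.

**Theorem 3.1.** *Suppose conditions 1–4 and (3.1) hold, and let $\{z^k\}$ be generated by Algorithm 2.1. Then for every $N\ge1$,*

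$$\sum_{k=1}^Nk^{2\alpha}\|F(z^k)\|^2\le\frac{4NR^2}{\eta^2\gamma^2},\qquad \min_{1\le k\le N}\|F(z^k)\|\le\frac{4R}{\eta\gamma N^\alpha}.\tag{3.4}$$

*In particular, $\liminf_{k\to\infty}\|F(z^k)\|=0$.*

*If also $\alpha>1/2$, which is possible exactly when $\delta<1/\sqrt2$, then $\{z^k\}$ is bounded, $F(z^k)\to0$ and $\operatorname{dist}(z^k,Sol)\to0$.*

*Proof.* Since $\Pi B^{-1}=U^\top$, Lemma 3.3 and (3.2) give

$$0\le-\eta\langle\mathbf F,U^\top\widetilde{\mathbf F}\rangle_{\rm F}+\langle\mathbf F,\Pi w\,(z^0-z^*)^\top\rangle_{\rm F}.$$

By Lemma 3.1, the last term is at most $\sqrt N R\|\mathbf F\|_{\rm F}$. Applying Lemma 3.2 to each column of $\mathbf F$, and then Lemma 3.4, we find

$$\langle\mathbf F,U^\top\widetilde{\mathbf F}\rangle_{\rm F}\ge\cos\frac{\pi\alpha}2\,\|\mathbf F\|_{\rm F}^2-\|\mathbf F\|_{\rm F}\|\widetilde{\mathbf F}-\mathbf F\|_{\rm F}\ge\frac\gamma2\|\mathbf F\|_{\rm F}^2 .$$

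Therefore

$$\|\mathbf F\|_{\rm F}\le\frac{2\sqrt NR}{\eta\gamma},\qquad \|\widetilde{\mathbf F}\|_{\rm F}\le\frac{4\sqrt NR}{\eta\gamma}.\tag{3.5}$$

The first inequality in (3.4) follows from $w_k\ge k^\alpha$. The second follows from the first and $\sum_{k\le N}k^{2\alpha}\ge N^{2\alpha+1}/3$. If $\liminf_k\|F(z^k)\|$ were positive, the sum in (3.4) would grow at least like $N^{2\alpha+1}$, which is impossible.

Next apply the Cauchy–Schwarz inequality to the last row of the first identity in (3.2). With (3.5), this gives

$$\|z^N-z^0\|\le\frac{4\sqrt NR}{\gamma}\Big(\sum_{j=0}^{N-1}\frac{c_j^2}{w_N^2}\Big)^{1/2}\le\frac{4\sqrt NR}{\gamma}.\tag{3.6}$$

Now let $\alpha>1/2$. By (2.3),

$$\sum_{j=0}^{N-1}\frac{c_j^2}{w_N^2}\le N^{-2\alpha}\Big(1+\sum_{j=1}^{N-1}j^{2\alpha-2}\Big)\le\frac{2}{(2\alpha-1)N}.$$

The first inequality in (3.6) then shows that $\{z^k\}$ is bounded. Also, (3.4) gives $\|F(z^N)\|\le2RN^{1/2-\alpha}/(\eta\gamma)\to0$. Every cluster point is therefore a zero, and $\operatorname{dist}(z^k,Sol)\to0$. ∎

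**Corollary 3.1.** *Suppose conditions 1–4 hold.*

*(i) Given $N\ge3$, take $\alpha=\alpha_\delta(1-1/\ln N)$ and $\eta=\gamma/(60L)$. Then*

$$\|F(\hat z^N)\|\le\frac{1400\,LR}{(1-\delta)^3}\cdot\frac{\ln^2N}{N^{\alpha_\delta}} .$$

*(ii) There is one method, using none of $L$, $R$, $\delta$ and $N$, whose output after $N$ evaluations has residual $O(N^{-\alpha})$ for every $\alpha<\alpha_\delta$. The implied constant depends only on $\alpha$, $\delta$, $L$ and $R$.*

*Proof.* By (1.4),

$$\|F(\hat z^N)\|\le\frac{1+\delta}{1-\delta}\min_{k\le N}\|F(z^k)\| .\tag{3.7}$$

In (i) we have $N^{-\alpha}\le eN^{-\alpha_\delta}$. Concavity of the cosine on $[0,\pi/2]$ gives $\gamma\ge(1-\delta)/\ln N$. Substitute these bounds into (3.4) and use $480e<1400$.

For (ii), fix an enumeration of the rational pairs in $(0,1)\times(0,\infty)$, and run one copy of the algorithm for each pair. Give the $i$th evaluation to copy $j$, where $2^{j-1}$ is the largest power of two dividing $i$. Output the evaluated point with the smallest observed norm.

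Copy $j$ receives at least $\lfloor N/2^j\rfloor$ of the first $N$ evaluations. Some pair satisfies (3.1) and has first entry greater than $\alpha$. Apply (3.4) to that copy, and note that (3.7) holds with the minimum taken over all evaluated points. ∎

The *restarted method* starts Algorithm 2.1 afresh from $z^k$, keeping the value $g^k$, as soon as $\|g^k\|\le\frac12\|g^0\|$. It stops if an observed value is zero, because by (1.4) that point is a solution.

**Corollary 3.2.** *Suppose conditions 1–4 and (3.1) hold with $\eta=\gamma/(60L)$. Assume that for some $\mu>0$ and $\varepsilon_0\in(0,\infty]$,*

$$\mu\operatorname{dist}(z,Sol)\le\|F(z)\|\quad\text{whenever }\|F(z)\|\le\varepsilon_0 .\tag{3.8}$$

*Then the restarted method either stops at a zero of $F$, or its iterates converge R-linearly to a zero. Every cycle that starts with $\|F\|\le\varepsilon_0$ halves the observed residual within*

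$$\bar N=\Big\lceil\big(960L/(\mu\gamma^3)\big)^{1/\alpha}\Big\rceil$$

*iterations.*

*Proof.* Suppose the method does not stop. Each cycle is finite by Theorem 3.1. Let $p^j$ be the starting point of cycle $j$, and let $r_j$ be the norm observed there. Then $r_j\le2^{-j}r_0$ and $\|F(p^j)\|\le r_j/(1-\delta)\le r_j/\gamma$.

Whenever $\|F(p^j)\|\le\varepsilon_0$, and so for all large $j$, (3.8) gives $\operatorname{dist}(p^j,Sol)\le r_j/(\mu\gamma)$. By (3.4), one of the first $\bar N$ iterates of such a cycle has observed norm at most

$$(1+\delta)\,\frac{240L\,r_j}{\mu\gamma^3\bar N^\alpha}\le\frac{r_j}2 .$$

By (3.6), all iterates of the cycle lie within $4\sqrt{\bar N}\,r_j/(\mu\gamma^2)$ of $p^j$. These radii decrease geometrically and the cycle lengths are bounded, so the iterates converge R-linearly. The limit is a zero because $F(p^j)\to0$. ∎

If $F$ is $\mu$-strongly monotone, then (3.8) holds with $\varepsilon_0=\infty$.

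**Remark 3.1.** Suppose an absolute error $\Delta$ is added to the right side of (1.4). The first bound in Lemma 3.4 then gains the term $\frac54\Delta\|w\|$. The same proof gives the second bound in (3.4) with the additional term $5\Delta/(2\gamma)$.

**Remark 3.2.** The setting of [11] has exact values and a closed convex set $\Omega$ containing a zero $z^*$. It is covered by applying Theorem 3.1, with $\delta=0$ and $\alpha>1/2$, to $\Phi=F+I-P_\Omega$.

Indeed, $\Phi$ is monotone and $(L+1)$-Lipschitz. Since $\langle\Phi(z),z-z^*\rangle\ge\|z-P_\Omega z\|^2$, its zeros are exactly the points of $Sol\cap\Omega$. Hence the feasible points $P_\Omega z^k$ satisfy $F(P_\Omega z^k)\to0$.

## 4. Sharpness and Application

### 4.1. The exponent is optimal

We use Nemirovski's reduction of linear equations to polynomial approximation [15], with the rotation argument in the form given in [1]. The polynomial estimate is a Markov inequality at a corner, of the type proved by Szegő [21]. We include a proof. Put

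$$\theta=\arcsin\delta,\qquad \Sigma=\{te^{i\vartheta}:0\le t\le1,\ |\vartheta|\le\pi/2+\theta\}.$$

**Lemma 4.1.** *Every complex polynomial $p$ of degree at most $N$ with $p(0)=1$ satisfies*

$$\max_{\lambda\in\Sigma}|\lambda p(\lambda)|\ge m_N:=\frac1{6(N+2)^{\alpha_\delta}} .$$

*Proof.* Let $q(\lambda)=\lambda p(\lambda)$, $M=\max_\Sigma|q|$ and $\psi(\zeta)=-(1-\zeta)^{\alpha_\delta}/(2\zeta)$. For $0\le t\le2\pi$,

$$\psi(e^{it})=\tfrac12\big(2\sin\tfrac t2\big)^{\alpha_\delta}e^{i(\pi-t)(1-\alpha_\delta/2)} .$$

This point lies in $\Sigma$, because $\pi(1-\alpha_\delta/2)=\pi/2+\theta$.

The function $\zeta^{N+1}q(\psi(\zeta))$ is holomorphic in the unit disc and continuous on its closure, so its modulus is at most $M$. Take $r=(N+1)/(N+2)$. Then $|q|\le r^{-N-1}M\le eM$ on the closed curve $\Gamma=\psi(\{|\zeta|=r\})$.

On $\Gamma$ we have $|\lambda|\ge\varrho:=\frac12(N+2)^{-\alpha_\delta}$. In $|\zeta|<r$ the function $\psi$ has one simple pole and no zero, so $\Gamma$ has winding number $-1$ about the origin. The disc $|\lambda|<\varrho$ therefore lies in a bounded component of $\mathbb C\setminus\Gamma$, and the maximum principle gives $|q|\le eM$ there. Cauchy's estimate yields $1=|q'(0)|\le eM/\varrho$. The claim follows because $2e<6$. ∎

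**Theorem 4.1.** *Let $\delta\in[0,1)$, $L,R>0$, $N\ge1$ and $n\ge3(N+2)^2$. Consider any deterministic method that makes $N$ evaluations and then returns a point. There are an affine, monotone, $L$-Lipschitz operator $F$ on $\mathbb R^n$ with a zero of norm at most $R$, and answers satisfying (1.4), such that*

$$\|F(z)\|\ge\frac{\sqrt{1-\delta^2}\,LR}{6(N+2)^{\alpha_\delta}}$$

*at every evaluated point and at the returned point.*

*Proof.* **Step 1: a finite spectrum.** Let $\mathcal H$ be the convex hull of the Hermitian matrices $v(\lambda)v(\lambda)^*$, $\lambda\in\Sigma$, where $v(\lambda)=(\lambda,\dots,\lambda^{N+1})^\top$. This set is compact.

The matrix $\sum_j\nu_jv(\lambda_j)v(\lambda_j)^*\in\mathcal H$ determines the quantity $\sum_j\nu_j|\lambda_jp(\lambda_j)|^2$. This quantity is jointly continuous, linear in the matrix and convex in the coefficients of $p$. By the minimax theorem for convex–concave functions with one compact domain [18], its max–inf equals its inf–max. The latter is at least $m_N^2$ by Lemma 4.1.

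By Carathéodory's theorem, there are thus points $\lambda_1,\dots,\lambda_K\in\Sigma$, with $K\le(N+1)^2+1$, and weights $\nu_j\ge0$ of sum $1$, such that

$$\sum_j\nu_j|\lambda_jp(\lambda_j)|^2\ge m_N^2\quad\text{whenever }\deg p\le N,\ p(0)=1.\tag{4.1}$$

**Step 2: the operator and its error.** If $\operatorname{Re}\lambda_j\ge0$, put $a_j=\lambda_j$. Otherwise $\lambda_j=te^{\pm i(\pi/2+\theta')}$ with $0<\theta'\le\theta$, and we put $a_j=\pm it/\cos\theta'$. In that case $|a_j-\lambda_j|=|a_j|\sin\theta'$. So in all cases

$$\operatorname{Re}a_j\ge0,\qquad |a_j-\lambda_j|\le\delta|a_j|,\qquad |\lambda_j|\le|a_j|\le1/\cos\theta .$$

Regard $\mathbb C^K$ as a real Euclidean space of dimension $d=2K$. Let $A=\operatorname{diag}(a_j)$, $\Lambda=\operatorname{diag}(\lambda_j)$ and $x^*=R(\sqrt{\nu_j})_j$. Define

$$F_0(x)=L\cos\theta\,A(x-x^*),\qquad \widetilde F_0(x)=L\cos\theta\,\Lambda(x-x^*).$$

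Then $F_0$ is monotone and $L$-Lipschitz, $\|x^*\|=R$, the pair satisfies (1.4), and $\|F_0(x)\|\ge\|\widetilde F_0(x)\|$.

Let $\mathcal K_k$ be the real span of $\Lambda x^*,\dots,\Lambda^kx^*$, with $\mathcal K_0=\{0\}$. Clearly $\widetilde F_0(\mathcal K_k)\subset\mathcal K_{k+1}$. If $x\in\mathcal K_N$, then $x^*-x=p(\Lambda)x^*$ with $\deg p\le N$ and $p(0)=1$. Hence (4.1) gives

$$\|F_0(x)\|\ge LR\,m_N\cos\theta\qquad(x\in\mathcal K_N).\tag{4.2}$$

The vectors $\Lambda x^*,\dots,\Lambda^{N+1}x^*$ are linearly independent over $\mathbb R$. Otherwise $\Lambda^ip(\Lambda)x^*=0$ for some $i\ge1$ and some $p$ as in (4.1). Since $\Lambda$ is diagonal, this would give $\Lambda p(\Lambda)x^*=0$, contradicting (4.1).

We can therefore choose an orthonormal basis $e_1,\dots,e_d$ whose first $k$ vectors span $\mathcal K_k$ for each $k\le N+1$.

**Step 3: arbitrary methods.** Let $z^0,\dots,z^{N-1}$ be the evaluated points and $z^N$ the returned point. We build an isometry $Q:\mathbb C^K\to\mathbb R^n$, with $Qe_i=q_i$, while the method runs.

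When $z^k$ is announced, choose a unit vector $q_{k+1}$ orthogonal to $q_1,\dots,q_k$ and to $z^0,\dots,z^k$. At the end, choose the remaining $q_i$ orthonormal and orthogonal to all earlier $q_i$ and to all the $z^k$. This is possible because $n\ge d+N+1$.

With these choices,

$$Q^\top z^k=\sum_{i\le k}\langle q_i,z^k\rangle e_i\in\mathcal K_k .$$

The vector $Q\widetilde F_0(Q^\top z^k)$ thus depends only on $q_1,\dots,q_{k+1}$ and $z^k$, and we give it as the answer at $z^k$.

These answers satisfy (1.4) for $F(z)=QF_0(Q^\top z)$. This operator is affine, monotone and $L$-Lipschitz, and it vanishes at $Qx^*$. Finally, (4.2) applies to every $Q^\top z^k$. ∎

Corollary 3.1 and Theorem 4.1 show that, for fixed $\delta<1$, the dimension-free deterministic cost of reaching $\|F\|\le\varepsilon$ is

$$(LR/\varepsilon)^{\pi/(2\arccos\delta)}$$

up to logarithmic factors. The restriction $\delta<1$ is necessary, since $\delta=1$ allows $\widetilde F\equiv0$.

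**Remark 4.1.** When $\delta>0$, no deterministic method has a dimension-free bound under general convex constraints. Write $z=(t,x)\in\mathbb R\times\mathbb R^{n-1}$ and let $\Omega=\{t=0\}$. For a unit vector $v$, put

$$F(z)=\big(t+\delta-\delta\langle v,x\rangle\big)\,(1,-\delta v).$$

This operator is monotone and $2$-Lipschitz, and it vanishes at $(0,v)\in\Omega$.

If $\langle v,x\rangle=0$, the answer $(t+\delta,0)$ satisfies (1.4) and does not depend on $v$. Give this answer to a method that makes at most $n-3$ evaluations and returns a point of $\Omega$. Then choose $v$ orthogonal to the $x$-parts of all evaluated points and of the returned point. The returned residual is at least $\delta$.

### 4.2. Recovery of sparse signals

Dividing $T$ and $y$ by a number $\kappa>0$, and $\tau$ by $\kappa^2$, does not change the solutions of (1.1). So we may arrange that $\|T\|\le1$.

**Corollary 4.1.** *Let $\|T\|\le1$, and let the operator (1.3) be evaluated subject to (1.4) with any $\delta<1$. Then conditions 1–3 hold with $L=2$, so Theorem 3.1 and Corollary 3.1 apply. With the parameters of Corollary 3.2, the restarted method stops at, or converges R-linearly to, a point $(s_+,s_-)\ge0$ such that $s_+-s_-$ solves (1.1).*

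*Proof.* Problem (1.1) is coercive and so has a solution. Its positive and negative parts form a zero of $F$.

We have $F(z)=z-\max\{0,(I-G)z-h\}$, and the spectrum of $G$ lies in $[0,2]$. Thus $I-F$ is nonexpansive, so $F$ is monotone and $2$-Lipschitz.

By Robinson's theorem [16], every piecewise affine map with a zero satisfies (3.8) for some $\mu,\varepsilon_0>0$. Corollary 3.2 therefore applies. Every zero of $F$ is nonnegative and solves (1.2). ∎

The sign constraint causes no difficulty here. For $\Omega=\mathbb R^n_+$ we have $\|z-P_\Omega z\|\le\|F(z)\|$, and hence $\|F(P_\Omega z)\|\le3\|F(z)\|$.

As an example, suppose each nonzero entry of $F(z)$ is rounded to the nearest signed power of two. Then (1.4) holds with $\delta=1/3$, for which $\alpha_\delta\approx0.78$. Although no mantissa bits of the residual are used, the restarted method still converges linearly to an exact solution of (1.1). The results of this section are theoretical, and no numerical experiments are reported.

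## Conclusion

Solvable unconstrained monotone Lipschitz equations can be solved at a dimension-free polynomial rate under adversarial relative errors of any fixed size $\delta<1$. The best exponent for deterministic methods is $\frac2\pi\arccos\delta$, and an anchored iteration with fractional memory attains it up to a factor $\log^2N$. Under a local error bound, which holds for the normalized $\ell_1$ problem, restarting gives linear convergence. We leave open whether the logarithmic factor is needed, and how far the stored history can be shortened.
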